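# Timing of the Control and Energy of Bilinear Quantum Systems: Total versus Quadratic Variation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note studies bilinear quantum systems with compact resolvent under a piecewise constant control whose bounded sequence of values is prescribed. Only the time spent at each value is left open. For an approximately controllable system, these times suffice to approach every state exactly when the values have infinite total variation. When the times are independent and random (for instance exponential with means bounded below, or with a smooth jitter of fixed size), the quadratic variation $Q$ of the values decides instead. For a bounded coupling, uniformly separated eigenvalues and no finite dimensional invariant subspace, the energy is almost surely bounded if and only if $Q$ is finite. The separation cannot be dropped. For a particle in an interval, with regular potentials, non-constant coupling and $Q\to\infty$, the energy divided by $\sqrt Q$ converges in probability to an explicit constant, and the populations converge to a deterministic profile.

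## I. INTRODUCTION

### A. Control of quantum systems

A particle driven by an external field of intensity $u$ obeys the equation
$$\mathrm i\,\partial_t\psi=(-\Delta+V)\psi+u(t)W\psi. \tag{1}$$
Under non-resonance conditions, (1) is approximately controllable by piecewise constant controls [4], [5], [and see 6 for a Lyapunov approach]. In the other direction, Kato's theory [2], [3] bounds the energy of the solution in terms of the total variation of $u$. Boussaïd, Caponigro and Chambrion [1] used finely tuned resonant controls to show, on two examples, that the order of this bound is attained.

### B. Values and timing of a control

The total variation depends on the successive values of a control, but not on the time spent at each of them. The energy depends on both. This suggests the following question. *Once the values are fixed, what can be achieved by timing alone, and what remains when the timing is imprecise?*

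The controllability results above choose the values as well as the times. The closest results on random driving take the values themselves to be random. Nersesyan [6] proved that Sobolev norms are almost surely unbounded, for generic potentials and a non-degenerate random amplitude. Erdoğan, Killip and Schlag [7] treated the circle, with $W$ an even trigonometric polynomial and $u$ a small multiple of a stationary Markov process. They proved that the *averaged* energy grows like $\sqrt t$.

Prescribed values with random durations were considered by Hatvani and Stachó [10] for a scalar oscillator, and by Boixo, Knill and Somma [9], who use them to follow one eigenvector by the Zeno effect. A diffusion equation for the energy under repeated driving is derived by physical arguments in [11]. To my knowledge, neither the criteria below, which hold for every sequence of values, nor the limit law for a single realization has been obtained before.

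### C. Framework and notations

In a separable infinite dimensional Hilbert space $\mathcal H$, we write (1) as
$$\dot\psi=(A+u(t)B)\psi. \tag{2}$$

**Assumption 1.** The triple $(A,B,I)$ is such that

1. $A$ is skew-adjoint with compact resolvent, and $\mathrm iA\ge0$;
2. $B$ is skew-symmetric on $D(A)$ and $A$-bounded, with relative bound $\|B\|_A$;
3. $I\subset(-1/\|B\|_A,1/\|B\|_A)$ is a compact interval containing $0$.

We set $W=\mathrm iB$ and $H_v=\mathrm iA+vW$. For $v\in I$ these operators are self-adjoint on $D(A)$, with compact resolvents and uniformly equivalent graph norms. The energy is $E(\psi)=\langle\psi,H_0\psi\rangle$. Scalar products are linear on the right.

**Definition 1.** A *program* is a sequence $(v_n)_{n\ge0}$ in $I$. A *clock* is a sequence $(t_n)_{n\ge0}$ of positive numbers. Together they define the control equal to $v_0$ during a time $t_0$, then to $v_1$ during a time $t_1$, and so on.

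Throughout, $\psi_0$ is a unit vector of $D(A)$. The states at the switching times satisfy
$$\psi_{n+1}=e^{-\mathrm it_nH_{v_n}}\psi_n. \tag{3}$$
The total and quadratic variations of the program are
$$TV_N=\sum_{n<N}|\delta_n|,\qquad Q_N=\sum_{n<N}\delta_n^2,\qquad\text{where }\delta_n=v_{n+1}-v_n.$$

**Definition 2.** A *random clock* is a sequence of independent positive random variables $t_n$ whose characteristic functions $\chi_n$ satisfy, for some $\eta>0$ and all $n,\omega$,
$$|\chi_n(\omega)|^2\le\frac1{1+\eta\omega^2},\qquad|\Re\chi_n(\omega)|\le\frac1{1+\eta\omega^2}. \tag{4}$$

Exponential times with means bounded below satisfy (4). So does $t_n=\tau_n+\varepsilon\zeta_n$, where the $\tau_n\ge0$ are arbitrary, $\varepsilon>0$ is as small as we like, and the $\zeta_n$ are i.i.d. with a density in $C_c^\infty(0,\infty)$. Programs are always deterministic.

We call $(A,B)$ *non-trapping* if no nonzero finite dimensional subspace of $D(A)$ is invariant under both $A$ and $B$. Approximately controllable systems are non-trapping.

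### D. Main results

#### 1) Chosen clocks

**Proposition 1.** *Let Assumption 1 hold, and let (2) be approximately controllable by piecewise constant controls with values in $I$. For every program, the following are equivalent.*

1. *$TV_\infty=\infty$.*
2. *For some clock, $\sup_nE(\psi_n)=\infty$.*
3. *The clocks for which $(\psi_n)$ is dense in the unit sphere form a dense $G_\delta$ subset of $(0,\infty)^{\mathbf N}$, for the product topology.*

Thus no program of infinite variation has an energy bound valid for all clocks.

#### 2) Random clocks

**Proposition 2.** *Let Assumption 1 hold, and consider any program and any random clock.*

*(a) If $(A,B)$ is non-trapping and $Q_\infty=\infty$, then $\sup_nE(\psi_n)=\infty$ almost surely.*

*(b) Suppose that $B$ is bounded and that, for all $v\in I$, the eigenvalues of $H_v$ are simple and at mutual distance at least $\gamma>0$. Then*
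$$\mathbb E\max_{n\le N}|E(\psi_n)-E(\psi_0)|\le C(1+Q_N), \tag{5}$$
*where $C$ depends only on $\|B\|,I,\gamma,\eta$. In particular, the energy is almost surely bounded if $Q_\infty<\infty$.*

*(c) The last conclusion can fail if $B$ is bounded and the eigenvalues are simple but not uniformly separated.*

#### 3) Particle in an interval

**Assumption 2.** $\mathcal H=L^2(0,\pi)$ and $H_0=-\partial_x^2+V$ with Dirichlet conditions. The potentials $V\in C^1[0,\pi]$ and $W\in C^2[0,\pi]$ are real, and $W$ is not constant. The interval $I\ni0$ is compact, of any size.

Let $(\phi_k)_{k\ge1}$ be the eigenbasis of $H_0$, and let $\sigma^2=\frac1\pi\int W^2-\left(\frac1\pi\int W\right)^2$.

**Proposition 3.** *Under Assumption 2, both (a) and (b) of Proposition 2 apply. For every program with $Q_\infty=\infty$ and every random clock, as $N\to\infty$,*
$$\frac{E(\psi_N)}{\sqrt{Q_N}}\longrightarrow\sqrt2\,\sigma\,\frac{\Gamma(3/4)}{\Gamma(1/4)}\qquad\text{in }L^1\text{ of the probability space}. \tag{6}$$
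*Moreover, for every bounded continuous function $h$,*
$$\sum_k|\langle\phi_k,\psi_N\rangle|^2\,h\!\left(\frac{k}{(2\sigma^2Q_N)^{1/4}}\right)\longrightarrow\frac1{\Gamma(5/4)}\int_0^\infty h(x)e^{-x^4}\,\mathrm dx\qquad\text{in probability}. \tag{7}$$

These limits are not random, so they describe a single run of the experiment. They do not depend on $V$, on $\psi_0$ or on the law of the clock. The program enters only through $Q_N$, and no stationarity or smallness is required.

### E. Content of the paper

Section II proves Proposition 1. Section III proves parts (a) and (b) of Proposition 2, and Section IV proves Proposition 3. Section V treats the two systems of [1] and gives the example for part (c).

## II. CONTROL BY TIMING ALONE

The proof combines a Trotter-type product with the classical use of recurrence to reverse time.

**Lemma 4.** *Let Assumption 1 hold and $TV_\infty=\infty$. Given $n_0\ge0$, $v\in I$, $t>0$, $\phi\in D(A)$ and $\varepsilon>0$, there are $N$ and positive times $t_{n_0},\dots,t_N$ such that*
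$$\big\|e^{-\mathrm it_NH_{v_N}}\cdots e^{-\mathrm it_{n_0}H_{v_{n_0}}}\phi-e^{-\mathrm itH_v}\phi\big\|<\varepsilon.$$

*Proof.* Each $H_a$ has an eigenbasis. By Dirichlet's approximation theorem, $e^{-\mathrm isH_a}$ therefore returns any given vector arbitrarily close to itself for arbitrarily large $s$. It is thus enough to find *real* times.

Fix a small $\tau>0$. Choose $N$ and $r_n\in[0,\tau|\delta_n|]$, for $n_0\le n<N$, with sum $t$. Put $s_n=r_n(v_{n+1}-v)/\delta_n$, or $s_n=0$ if $\delta_n=0$, and
$$S_n=e^{-\mathrm ir_nH_{v_{n+1}}}\,e^{\mathrm is_nH_{v_{n+1}}}\,e^{-\mathrm is_nH_{v_n}}.$$
Then $r_n,s_n=O(\tau)$, and $S_{N-1}\cdots S_{n_0}$ has the required form with real times.

As $s\to0$, $e^{\mathrm isH_a}$ tends to the identity uniformly for $a\in I$, on compact subsets of $\mathcal H$ and, in graph norm, on compact subsets of $D(A)$. We also have
$$e^{\mathrm isH_b}e^{-\mathrm isH_a}f=f+\mathrm i(b-a)\int_0^se^{\mathrm irH_b}We^{-\mathrm irH_a}f\,\mathrm dr.$$
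Hence, as $\tau\to0$,
$$S_nf=f-\mathrm ir_nH_{v_{n+1}}f+\mathrm ir_n(v_{n+1}-v)Wf+o(r_n)=e^{-\mathrm ir_nH_v}f+o(r_n).$$
This holds uniformly in $n$ and for $f$ in the compact subset $\{e^{-\mathrm irH_v}\phi:0\le r\le t\}$ of $D(A)$. The $S_n$ are unitary, so the errors add up to $o(1)$. ∎

*Proof of Proposition 1.* If $TV_\infty<\infty$, the energy is bounded for every clock, because
$$\|(H_{v_{n+1}}+\mathrm i)\psi_{n+1}\|\le(1+C|\delta_n|)\,\|(H_{v_n}+\mathrm i)\psi_n\|.$$
This is Kato's estimate, and it shows that 2 implies 1. Sets of unit vectors with bounded energy are relatively compact, so 3 implies 2.

Assume 1, and fix a nonempty open subset of the sphere. The clocks for which some $\psi_n$ lies in it form an open set. This set is dense: after any finite beginning of a clock, repeated use of Lemma 4 imitates any piecewise constant control. Baire's theorem gives 3. ∎

## III. ENERGY ESTIMATES FOR RANDOM CLOCKS

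### A. Infinite quadratic variation

We use the decrease of the Hilbert–Schmidt norm $\|\cdot\|_2$ of the averaged state, in the spirit of Pillet's work on Markovian potentials [8]. Let $P=(1+H_0)^{-1}$.

**Lemma 5.** *If $(A,B)$ is non-trapping then, for every $\varepsilon>0$, the sum of $\delta_n^2$ over the indices $n$ with $\mathbb E\langle\psi_{n+1},P\psi_{n+1}\rangle\ge\varepsilon$ is finite.*

*Proof.* Let $\rho_n=\mathbb E|\psi_n\rangle\langle\psi_n|$ and $\mathcal R_v=(H_v+\mathrm i)^{-1}$. In an eigenbasis of $H_{v_n}$,
$$(\rho_{n+1})_{jk}=\chi_n(\lambda_k-\lambda_j)(\rho_n)_{jk}.$$
By (4),
$$|(\lambda+\mathrm i)^{-1}-(\lambda'+\mathrm i)^{-1}|^2\le\min(1,|\lambda-\lambda'|^2)\le C\big(1-|\chi_n(\lambda-\lambda')|^2\big).$$
Therefore
$$\|[\mathcal R_{v_n},\rho_{n+1}]\|_2^2\le\|[\mathcal R_{v_n},\rho_n]\|_2^2\le C\big(\|\rho_n\|_2^2-\|\rho_{n+1}\|_2^2\big),$$
and these quantities are summable in $n$. Define
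$$\mathcal D(a,b,\rho)=\|[\mathcal R_a,\rho]\|_2^2+\|[\mathcal R_b,\rho]\|_2^2+\|[\mathcal R_aW\mathcal R_b,\rho]\|_2^2.$$
Since $\mathcal R_a-\mathcal R_b=(b-a)\mathcal R_aW\mathcal R_b$, we get $\sum_n\delta_n^2\,\mathcal D(v_n,v_{n+1},\rho_{n+1})<\infty$.

It remains to show that $\mathcal D$ has a positive lower bound for $a,b\in I$ and density matrices with $\operatorname{tr}P\rho\ge\varepsilon$. Suppose not, and pass to a limit in $(a,b)$ and to a weak-* limit in the trace class. Since $P$ is compact, we obtain a nonzero positive trace class operator commuting with $\mathcal R_a$, $\mathcal R_b$ and $\mathcal R_aW\mathcal R_b$.

Let $\mathcal E$ be its eigenspace for a positive eigenvalue. It is finite dimensional and invariant under these three operators. Injectivity gives $\mathcal R_a\mathcal E=\mathcal R_b\mathcal E=\mathcal E$. Hence $\mathcal E\subset D(A)$, $H_a\mathcal E\subset\mathcal E$ and $W\mathcal E\subset\mathcal E$, a contradiction. ∎

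*Proof of Proposition 2(a).* Lemma 5 gives $\liminf\mathbb E\langle\psi_n,P\psi_n\rangle=0$. By Fatou's lemma, $\liminf\langle\psi_n,P\psi_n\rangle=0$ almost surely. Finally, $1+E(\psi_n)\ge\langle\psi_n,P\psi_n\rangle^{-1}$. ∎

### B. Averaging in the moving basis

Assume the hypotheses of Proposition 2(b). Let $\lambda_k(v)$ be the increasing eigenvalues of $H_v$, and set $\mu_k=\lambda_k(0)$. Choose normalized eigenvectors $\phi_k(v)$, analytic in $v$, with $\langle\phi_k,\phi_k'\rangle=0$. Primes on $\lambda_k$ and $\phi_k$ denote derivatives in $v$.

Let $U_v:\ell^2\to\mathcal H$ be the unitary map with columns $\phi_k(v)$, and let $W_v=U_v^*WU_v$. Perturbation theory gives
$$\lambda_k'=(W_v)_{kk},\qquad\phi_k'=\sum_{j\ne k}\frac{(W_v)_{jk}}{\lambda_k-\lambda_j}\,\phi_j.$$
For the entrywise product of matrices, the Cauchy–Schwarz inequality gives
$$\|M\circ O\|\le\|O\|\,\sup_j\Big(\sum_k|M_{jk}|^2\Big)^{1/2}. \tag{8}$$
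Since $|\lambda_j-\lambda_k|\ge\gamma|j-k|$, it follows that $\|U_b-U_a\|\le C|b-a|$ and $|\lambda_k''|\le C$.

Set
$$c_n=U_{v_n}^*\psi_n,\qquad\tilde c_n=U_{v_n}^*\psi_{n+1},\qquad T_n=U_{v_{n+1}}^*U_{v_n},\qquad p_{n,k}=|c_{n,k}|^2.$$
Then $\tilde c_{n,k}=e^{-\mathrm it_n\lambda_k(v_n)}c_{n,k}$, $c_{n+1}=T_n\tilde c_n$ and $\|T_n-1\|\le C|\delta_n|$.

Let $\Xi_n$ be the matrix with zero diagonal and other entries $\chi_n(\lambda_j(v_n)-\lambda_k(v_n))$. Put $\Xi_{n,r}=\Xi_n\circ\cdots\circ\Xi_r$ and $\theta=(1+\eta\gamma^2)^{-1/2}<1$. By (4) and (8),
$$\|\Xi_{n,r}\circ O\|\le C\theta^{r-n}\|O\|. \tag{9}$$
Write $\mathbb E_n$ for the expectation given $t_0,\dots,t_{n-1}$. If $O$ is deterministic with zero diagonal, then $\mathbb E_n\langle\tilde c_n,O\tilde c_n\rangle=\langle c_n,(\Xi_n\circ O)c_n\rangle$.

We remove oscillating terms with a corrector, as in the perturbed test function method [12]. Fix $N$ and deterministic bounded Hermitian matrices $O_0,\dots,O_{N-1}$ with zero diagonal. Set $G_N=0$ and
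$$G_n=\Xi_n\circ(O_n+G_{n+1})=\sum_{r=n}^{N-1}\Xi_{n,r}\circ O_r,$$
$$m_n=\langle\tilde c_n,(O_n+G_{n+1})\tilde c_n\rangle-\langle c_n,G_nc_n\rangle.$$
Then $\mathbb E_nm_n=0$, and
$$\langle\tilde c_n,O_n\tilde c_n\rangle+\langle c_{n+1},G_{n+1}c_{n+1}\rangle-\langle c_n,G_nc_n\rangle=m_n+\langle\tilde c_n,(T_n^*G_{n+1}T_n-G_{n+1})\tilde c_n\rangle. \tag{10}$$
Finally, let $\bar\delta_n=\sum_{r=n}^{N-1}\theta^{r-n}|\delta_r|$. These numbers satisfy
$$|\delta_n|\le\bar\delta_n\le C,\qquad\bar\delta_{n+1}\le\bar\delta_n/\theta,\qquad\sum_{n<N}\bar\delta_n^2\le CQ_N.$$

### C. Estimate based on quadratic variation

*Proof of Proposition 2(b).* Let $\Delta_v=\operatorname{diag}(\lambda_k(v)-\mu_k)$, which is bounded and Lipschitz in $v$. Then
$$X_n:=\sum_k\mu_kp_{n,k}=\langle\psi_n,H_{v_n}\psi_n\rangle-\langle c_n,\Delta_{v_n}c_n\rangle=E(\psi_n)+O(1).$$
With $a=v_n$ and $b=v_{n+1}$, we have $X_{n+1}-X_n=\langle\tilde c_n,Z_n\tilde c_n\rangle$, where
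$$Z_n=\delta_nW_a+\Delta_a-T_n^*\Delta_bT_n.$$
Thus $\|Z_n\|\le C|\delta_n|$, and
$$(Z_n)_{kk}=\delta_n\lambda_k'(a)+\lambda_k(a)-\lambda_k(b)-\sum_{j\ne k}|(T_n)_{jk}|^2\big((\Delta_b)_{jj}-(\Delta_b)_{kk}\big)=O(\delta_n^2).$$

Take for $O_n$ the off-diagonal part of $Z_n$. By (9), $\|G_n\|$ and $|m_n|$ are $O(\bar\delta_n)$, and the last term of (10) is $O(\bar\delta_n^2)$. Summing (10) gives
$$\Big|X_n-X_0-\sum_{r<n}m_r\Big|\le C(1+Q_N)\qquad(n\le N).$$
Since $\sum\mathbb Em_r^2\le CQ_N$, Doob's inequality yields (5). ∎

## IV. THE PARTICLE IN AN INTERVAL

Assumption 2 holds in this section. Adding constants to $V$ and $W$ changes $\psi_n$ only by a phase. We may therefore assume $\int W=0$ and $\lambda_k(v)\ge1$ on $I$. We take real eigenfunctions and set $\mathcal N=\operatorname{diag}(k)$.

### A. Spectral estimates

The eigenvalues are simple. Uniformly in $v\in I$ and $x$, they and the eigenfunctions satisfy [13, Chapter 2]
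$$\lambda_k(v)=k^2+O(1),\qquad\phi_k(v)(x)=\sqrt{2/\pi}\,\sin kx+O(1/k). \tag{11}$$
By compactness of $I$, $|\lambda_j-\lambda_k|\ge\gamma|j^2-k^2|$ for some $\gamma>0$. Thus Proposition 2(b) applies. Moreover, (8) now gives $\|(U_b-U_a)\mathcal N\|\le C|b-a|$. For $T=U_b^*U_a$ it follows that
$$\|(T-1)\mathcal N\|+\|\mathcal N(T-1)\|\le C|b-a|,\qquad\|\phi_k'\|\le C/k. \tag{12}$$

The system is also non-trapping. Indeed, a finite dimensional invariant subspace would contain a finite sum $f\ne0$ of eigenfunctions of $H_0$ with $Wf=\alpha f$ for some $\alpha$. Then $f$ vanishes on an interval where $W\ne\alpha$. Applying polynomials in $H_0$, so does each eigenfunction in the sum, which is impossible.

For $d\in\mathbf Z$, let $w_d=\frac1\pi\int W\cos(dx)\,\mathrm dx$. Then
$$w_0=0,\qquad w_d=O(d^{-2}),\qquad\sum_dw_d^2=\sigma^2.$$
The matrix of $W$ in the sine basis is $(w_{j-k}-w_{j+k})$. Let $W_\infty=(w_{j-k})_{j,k\ge1}$. By (11), $W_v-W_\infty$ is Hilbert–Schmidt. It is also norm continuous in $v$, so
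$$\sup_{v\in I}\|(W_v-W_\infty)\mathbf 1_{k>K}\|\to0\qquad(K\to\infty). \tag{13}$$

**Lemma 6.** *Uniformly on $I$, $\lambda_k'=O(k^{-2})$ and $k^2\lambda_k''\to\sigma^2/2$.*

*Proof.* Let $q=V+vW$ and $z=\phi_k^2$. Then $z_{xxx}=4(q-\lambda_k)z_x+2q_xz$. Multiply by $\widetilde W(x)=\int_0^xW$ and integrate by parts. Since $z$, $z_x$ and $\widetilde W$ vanish at both ends, and $\lambda_k'=\int Wz$, we find
$$4\lambda_k\lambda_k'=\int(4Wq+2\widetilde Wq_x-W_{xx})\,\phi_k^2.$$
This proves the first claim. Differentiating in $v$ and using (11) and (12), we obtain
$$4\lambda_k\lambda_k''=\int(4W^2+2\widetilde WW_x)\phi_k^2+O(1/k)\longrightarrow\frac1\pi\int2W^2=2\sigma^2.\qquad∎$$

### B. A discrete Itô formula

A *test function* is a function $g(y)=\int\cos(\xi y)\,\nu(\mathrm d\xi)$, where $\nu$ is a real measure with $\int(1+|\xi|^3)|\nu|(\mathrm d\xi)\le C_0$. Constants below may depend on $C_0$. The function $g'(y)/y$ is bounded and Lipschitz. Put
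$$\mathcal Lg=\frac{\sigma^2}2g''-\frac{\sigma^2}{4y}g'.$$
Given an energy scale $\Lambda\ge1$, let $y_k=\mu_k/\Lambda$ and $\mathbf y=\operatorname{diag}(y_k)$.

**Lemma 7.** *Let $a,b\in I$, $\delta=b-a$, $T=U_b^*U_a$ and $Z=T^*g(\mathbf y)T-g(\mathbf y)$. Then*
$$\|Z\|\le\frac{C|\delta|}\Lambda,\qquad\Big\|\Big(Z-\frac\delta\Lambda W_ag'(\mathbf y)\Big)\mathcal N^{-1}\Big\|+\|Z\mathcal N^{-2}\|\le\frac{C|\delta|}{\Lambda^2}, \tag{14}$$
$$\Big|Z_{kk}-\frac{\delta^2}{\Lambda^2}\mathcal Lg(y_k)\Big|\le\frac{\delta^2}{\Lambda^2}\min\Big(C,\ \epsilon_k+\frac{Ck}\Lambda\Big), \tag{15}$$
*where $\epsilon_k\to0$ does not depend on $a,b,\Lambda$.*

*Proof.* Let $f=g(\cdot/\Lambda)$ and, in this proof, $\Delta_v=\operatorname{diag}(f(\mu_k)-f(\lambda_k(v)))$. Since $|f'(\lambda)|\le C|\lambda|\Lambda^{-2}$, Lemma 6 gives $\|\Delta_b-\Delta_a\|\le C|\delta|\Lambda^{-2}$ and $\|\Delta_v\|\le C\Lambda^{-2}$. We have
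$$Z=U_a^*\big(f(H_b)-f(H_a)\big)U_a+(T^*\Delta_bT-\Delta_a),$$
and the last bracket has norm $O(|\delta|\Lambda^{-2})$.

Duhamel's formula
$$e^{\mathrm isH_b}-e^{\mathrm isH_a}=\mathrm i\delta\int_0^se^{\mathrm i(s-r)H_b}We^{\mathrm irH_a}\,\mathrm dr,$$
used with $s=\pm\xi/\Lambda$, proves the first bound in (14).

Multiplication by $W$ preserves $D(A)$, and $H_bW-WH_a=-2W_x\partial_x-W_{xx}+\delta W^2$ has order one. Hence $\|(e^{\mathrm irH_b}W-We^{\mathrm irH_a})U_a\mathcal N^{-1}\|\le C|r|$, and so
$$\|(e^{\mathrm isH_b}-e^{\mathrm isH_a}-\mathrm i\delta sWe^{\mathrm isH_a})U_a\mathcal N^{-1}\|\le C|\delta|s^2.$$
Integrate against $\nu$. The bounds $|f'(\lambda_k(a))-f'(\mu_k)|\le C\Lambda^{-2}$ and $|f'(\mu_k)|\le Ck^2\Lambda^{-2}$ then give the rest of (14).

For (15), let $\lambda=\lambda_k(b)$ and $x_j=\lambda_j(b)-\lambda$. By (12), $\sum_{j\ne k}T_{jk}^2\le C\delta^2k^{-2}$, so
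$$Z_{kk}=\sum_jT_{jk}^2\big(f(\lambda+x_j)-f(\lambda)\big)+O(\delta^2k^{-2}\Lambda^{-2}).$$
The weights $T_{jk}^2$ form the spectral measure of $H_b$ in the state $\phi=\phi_k(a)$. We have $(H_b-\lambda)\phi=\delta(W-\alpha)\phi$, with $\alpha=O(k^{-2})$ by Lemma 6. Commuting once more gives $\|(H_b-\lambda)^2\phi\|\le C|\delta|k$. Consequently, as $k\to\infty$,
$$\sum_jT_{jk}^2x_j=\lambda_k(a)+\delta\lambda_k'(a)-\lambda_k(b)=-\frac{\delta^2}{4\lambda}(\sigma^2+o(1)),$$
$$\sum_jT_{jk}^2x_j^2=\delta^2(\sigma^2+o(1)),\qquad\sum_jT_{jk}^2|x_j|^3\le C\delta^2k.$$
Taylor's formula with second order remainder gives the bound $C$ in (15). With third order remainder, and since $\lambda/\Lambda=y_k+O(1/\Lambda)$, it gives the other bound. ∎

**Lemma 8.** *Let $g_0,\dots,g_N$ be test functions, and let $X_n=\sum_kp_{n,k}g_n(y_k)$. There are random variables $Y_n$, depending only on $t_0,\dots,t_{n-1}$, such that $Y_N=X_N$,*
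$$|Y_n-X_n|\le C\min\big(\Lambda^{-1},\Lambda^{-2}\|\mathcal Nc_n\|\big),$$
*and*
$$Y_{n+1}-Y_n=\sum_kp_{n,k}\Big(g_{n+1}-g_n+\frac{\delta_n^2}{\Lambda^2}\mathcal Lg_{n+1}\Big)(y_k)+m_n+R_n. \tag{16}$$
*Here $\mathbb E_nm_n=0$, and*
$$\Big|m_n-\frac{\delta_n}\Lambda\Re\langle\tilde c_n,W_{v_n}g_{n+1}'(\mathbf y)\tilde c_n\rangle\Big|\le\frac{C\bar\delta_n}{\Lambda^2}\|\mathcal Nc_n\|, \tag{17}$$
$$\Lambda^2|R_n|\le C|\delta_n|\bar\delta_n\|\mathcal N^{-1}c_n\|+\delta_n^2\sum_kp_{n,k}\min\Big(C,\epsilon_k+\frac{Ck}\Lambda\Big). \tag{18}$$

*Proof.* Let $Z_n$ be the real symmetric matrix of Lemma 7 for $g_{n+1}$, $a=v_n$ and $b=v_{n+1}$. Define
$$S_n=(\Im\Xi_n)\circ Z_n,\qquad S_N=0,\qquad S_n'=T_n^*S_{n+1}T_n-S_{n+1},$$
where real and imaginary parts are taken entrywise. The matrices $S_n$ and $S_n'$ are real and antisymmetric, so they have zero diagonal. We apply Section III-B with $O_n$ equal to the off-diagonal part of $Z_n$, plus $\mathrm iS_n'$.

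By (4), for $j\ne k$,
$$|(\Xi_n)_{jk}|\le\frac C{k|j-k|},\qquad|(\Re\Xi_n)_{jk}|\le\frac C{k^2|j-k|^2}.$$
In view of (8), an entrywise product with $\Xi_n$ or $\Im\Xi_n$ therefore gains one factor $\mathcal N^{-1}$ on the right. A product with $\Re\Xi_n$, or with two of the $\Xi_r$, gains two. Each further $\Xi_r$ gains a factor $\theta$. With (12) and (14), this gives
$$\|S_n\|\le\frac{C|\delta_n|}\Lambda,\qquad\|S_n\mathcal N^{-1}\|\le\frac{C|\delta_n|}{\Lambda^2},\qquad\|S_n'\mathcal N^{-1}\|\le\frac{C\bar\delta_{n+1}}{\Lambda^2}.$$
It also shows that the matrix
$$\widehat G_n:=G_n-\mathrm iS_n=(\Re\Xi_n)\circ Z_n+\sum_{r>n}\Xi_{n,r}\circ Z_r+\mathrm i\sum_{r\ge n}\Xi_{n,r}\circ S_r'$$
has norm at most $C\bar\delta_n\Lambda^{-2}$. Hence $\|G_n\|\le C/\Lambda$ and $\|G_n\mathcal N^{-1}\|\le C\bar\delta_n\Lambda^{-2}$.

Set $Y_n=X_n+\langle c_n,G_nc_n\rangle$. By (10),
$$Y_{n+1}-Y_n=\sum_kp_{n,k}\big((g_{n+1}-g_n)(y_k)+(Z_n)_{kk}\big)+m_n+\langle\tilde c_n,(T_n^*\widehat G_{n+1}T_n-\widehat G_{n+1})\tilde c_n\rangle.$$
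The last term has modulus at most $2\|\widehat G_{n+1}\|\,\|(T_n-1)\tilde c_n\|$. So (12) and (15) give (16) and (18). Estimate (17) follows from the definition of $m_n$, from (14) and (15), and from the bounds on $S_n'$ and $G_n$. ∎

Apply Lemma 8 with $g_n=1-\cos$, and take expectations. We find
$$\mathbb EX_N\le X_0+C\Lambda^{-2}(\|\mathcal Nc_0\|+Q_N).$$
Multiply by $2\Lambda^2$ and let $\Lambda\to\infty$. Fatou's lemma gives
$$\mathbb E\sum_k\mu_k^2p_{N,k}\le C(1+Q_N)\qquad\text{for every }N, \tag{19}$$
where $C$ now depends on $\psi_0$ as well.

### C. Proof of Proposition 3

Write $Q=Q_N\to\infty$. For random variables $a_n$, which may depend on $N$, define the weighted average
$$[a_n]=\frac1Q\sum_{n<N}\delta_n^2\,\mathbb Ea_n.$$
Since $p_{n,k}\le C_k\langle\psi_{n+1},P\psi_{n+1}\rangle$, Lemma 5 gives $[p_{n,k}]\to0$ for each fixed $k$. By (19), $\mathbb E\|\mathcal Nc_n\|^2\le C\sqrt Q$ for $n\le N$ and large $N$.

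Let $\Lambda\ge Q^{1/3}$. These two facts, (18) and the Cauchy–Schwarz inequality give
$$\sum_{n<N}\mathbb E|R_n|=o(Q\Lambda^{-2}). \tag{20}$$
For a bounded real function $h$, put
$$J_{n,d}(h)=\sum_kh(y_k)\,\overline{\tilde c_{n,k+d}}\,\tilde c_{n,k},\qquad J_n(h)=\Re\sum_dw_dJ_{n,d}(h),$$
where coordinates of index $\le0$ are zero. By (13), we may replace $W_{v_n}$ by $W_\infty$ in (17) on average. We obtain
$$\sum_{n<N}\mathbb Em_n^2=Q\Lambda^{-2}\big([J_n(g_{n+1}')^2]+o(1)\big). \tag{21}$$

**Step 1: the averaged law.** Take $\Lambda=\sqrt Q$ and $\beta>0$. The function
$$\Psi(s,y)=(1+2\sigma^2\beta s)^{-1/4}\exp\Big(-\frac{\beta y^2}{1+2\sigma^2\beta s}\Big)$$
solves $\partial_s\Psi=\mathcal L\Psi$. Choose $g_n=\Psi(1-Q_n/Q,\cdot)$. The sum over $k$ in (16) is then $O(\delta_n^4/Q^2)$, and $X_0\to\Psi(1,0)$. By (20),
$$\sum_kp_{N,k}e^{-\beta\mu_k^2/Q_N}=(1+2\sigma^2\beta)^{-1/4}+\sum_{n<N}m_n+o(1)\qquad\text{in }L^1. \tag{22}$$

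Taking expectations, we see that the mean population of $\{k:\mu_k^2\le Q_n/\beta\}$ at step $n$ has upper limit at most $e(1+2\sigma^2\beta)^{-1/4}$. This is small for large $\beta$. The indices with $Q_n<Q^{9/10}$ have negligible weight in $[\cdot]$. Together with (19), this proves
$$\Big[\sum_{k\notin\mathcal K}p_{n,k}\Big]\to0,\qquad\text{where }\mathcal K=\{k:Q^{1/5}\le k\le Q^{3/10}\}. \tag{23}$$

It remains to show that the martingale in (22) vanishes in the limit. For this we must exclude a wave function that wanders while staying concentrated on a few levels.

**Step 2: the wave function spreads.** We claim that
$$\big[\max_kp_{n,k}\big]\to0. \tag{24}$$
Take the intermediate scale $\Lambda=Q^{1/3}$, and $g_n(y)=\cos\xi y$ with $\xi\ne0$ fixed. Then
$$\mathcal Lg_n=-\frac{\sigma^2\xi^2}2\,g_n+\frac{\sigma^2\xi\sin\xi y}{4y}.$$
The last term is bounded, and it tends to zero uniformly at the points $y_k$ with $k\in\mathcal K$.

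The left side of
$$\mathbb EY_N^2-Y_0^2=\sum_{n<N}\mathbb E\big(2Y_n(Y_{n+1}-Y_n)+(Y_{n+1}-Y_n)^2\big)$$
is bounded. Also, $Y_{n+1}-Y_n-m_n=O(\bar\delta_n^2\Lambda^{-2})$. Divide by $\xi^2Q\Lambda^{-2}\to\infty$, and use (16), (20), (21) and (23). This gives
$$\sigma^2[X_n^2]-[J_n(\sin\xi\,\cdot)^2]\to0. \tag{25}$$

Both terms in (25) are bounded uniformly in $\xi$. We may therefore integrate (25) against the standard Gaussian measure $\mathrm d\mathsf g(\xi)$. Let $\kappa_{kl}=e^{-(y_k-y_l)^2/2}$. As the $y_k$ are positive,
$$\int\cos\xi y_k\cos\xi y_l\,\mathrm d\mathsf g\ \ge\ \tfrac12\kappa_{kl}\ \ge\ \int\sin\xi y_k\sin\xi y_l\,\mathrm d\mathsf g\ \ge\ 0.$$
We drop the index $n$ from $p_{n,k}$, and set
$$\Sigma=\sum_{k,l}\kappa_{kl}p_kp_l,\qquad\omega_{k,d}=\lambda_{k+d}(v_n)-\lambda_k(v_n)=2kd+d^2+O(1),$$
$$\Theta_{d,d'}=\sum_{k,l}\kappa_{kl}\,(p_kp_{k+d}\,p_lp_{l+d'})^{1/2}\,|\chi_n(\omega_{k,d}-\omega_{l,d'})|\le1.$$
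Then $\int X_n^2\,\mathrm d\mathsf g\ge\frac12\Sigma$, and
$$\int\mathbb E_nJ_n(\sin\xi\,\cdot)^2\,\mathrm d\mathsf g\le\tfrac12\sum_{d,d'}|w_dw_{d'}|\,\Theta_{d,d'}.$$
Hence (25) implies
$$\sigma^2[\Sigma]\le\sum_{d,d'}|w_dw_{d'}|\,[\Theta_{d,d'}]+o(1). \tag{26}$$

*Terms with $d\ne d'$.* By (23) and the Cauchy–Schwarz inequality, only $k,l\in\mathcal K$ matter. If $|y_k-y_l|>Q^{1/30}$, then $\kappa_{kl}$ is uniformly small. Otherwise $|k^2-l^2|=O(Q^{11/30})=o(k^2)$. In that case $|\omega_{k,d}-\omega_{l,d'}|\ge k$ for large $Q$, and $|\chi_n|$ is uniformly small. Thus $[\Theta_{d,d'}]\to0$.

*Terms with $d=d'$.* Use $|\chi_n|\le1$ and the identity
$$2(p_kp_l\,p_{k+d}p_{l+d})^{1/2}=p_kp_l+p_{k+d}p_{l+d}-\big(\sqrt{p_kp_l}-\sqrt{p_{k+d}p_{l+d}}\big)^2.$$
Keep the negative term only for $k=l$. Since $|\kappa_{k-d,l-d}-\kappa_{kl}|\le C_d(k+l)/\Lambda$, we obtain
$$\Theta_{d,d}\le\Sigma-\frac12\sum_k(p_k-p_{k+d})^2+\frac{C_d}\Lambda\sum_kkp_k.$$
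The average of the last term tends to zero by (19).

Now $\sum|w_d|<\infty$ and $\sum w_d^2=\sigma^2$, so the terms $\sigma^2[\Sigma]$ cancel in (26). What remains is
$$w_d^2\Big[\sum_k(p_k-p_{k+d})^2\Big]\to0\qquad\text{for every }d.$$
Since $W$ is not constant, $w_d\ne0$ for some $d>0$. For any integer $L$, one of $p_k,p_{k+d},\dots,p_{k+(L-1)d}$ is at most $1/L$. Therefore
$$\max_kp_k\le\frac1L+L\max_k|p_k-p_{k+d}|,$$
and (24) follows.

**Step 3: conclusion.** Return to the scale and the test functions of Step 1. For $d\ne0$, (4) gives $|\chi_n(\omega_{k,d}-\omega_{l,d})|\le C/(1+|k-l|)$. Separating the terms with $|k-l|\le L$ from the others,
$$\mathbb E_n|J_{n,d}(h)|^2\le C\|h\|_\infty^2\Big(L\max_kp_{n,k}+\frac1L\Big).$$
By (24) and (21), $\mathbb E\big(\sum m_n\big)^2\to0$. So the left side of (22) tends to $(1+2\sigma^2\beta)^{-1/4}$ in probability.

The first bound in (14), with $a=0$ and $b=v_N$, shows that the same limit holds with $|\langle\phi_k,\psi_N\rangle|^2$ in place of $p_{N,k}$. This limit equals
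$$\frac1{\Gamma(5/4)}\int_0^\infty e^{-2\sigma^2\beta x^4}e^{-x^4}\,\mathrm dx.$$
Every subsequence has a further subsequence along which convergence is almost sure for all rational $\beta>0$. The continuity theorem for Laplace transforms and $\mu_k=k^2+O(1)$ then give (7), for both families of populations.

Finally, $E(\psi_N)=\sum_k\mu_kp_{N,k}+O(1)$. By (19), the levels with $\mu_k>M\sqrt Q$ contribute at most $C/M$ to the mean of $E(\psi_N)/\sqrt Q$. Truncating and applying (7), we get convergence in $L^1$ to
$$\frac{\sqrt2\,\sigma}{\Gamma(5/4)}\int_0^\infty x^2e^{-x^4}\,\mathrm dx=\sqrt2\,\sigma\,\frac{\Gamma(3/4)}{\Gamma(1/4)}.\qquad∎$$

## V. EXAMPLES

We use the following special case of the criterion of [5]. Let Assumption 1 hold, with $0$ interior to $I$. Suppose that $H_0$ has simple eigenvalues whose consecutive gaps are pairwise distinct, and that $B$ is tridiagonal in the eigenbasis, with nonzero entries next to the diagonal. Then (2) is approximately controllable by piecewise constant controls with values in $I$.

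### A. The bounded case: planar rotation of a molecule

The odd rotor of [1] is the case $V=0$, $W=\cos x$ of Assumption 2. Here $\sigma^2=1/2$, and the criterion above applies. By (6), whenever $Q_\infty=\infty$,
$$E(\psi_N)/\sqrt{Q_N}\to\Gamma(3/4)/\Gamma(1/4)\approx0.338.$$
The programs $v_n=(-1)^n(n+1)^{-\alpha}$ display three regimes.

| Exponent | Baire-generic clock | Random clock |
|---|---|---|
| $\alpha>1$ | bounded energy (for every clock) | bounded energy |
| $\frac12<\alpha\le1$ | dense trajectory | bounded energy almost surely |
| $0\le\alpha\le\frac12$ | dense trajectory | $E(\psi_N)$ of order $N^{1/2-\alpha}$, or $\sqrt{\log N}$ if $\alpha=\frac12$ |

Since $Q_N\le2\sup_n|v_n|\,TV_N$, estimate (5) also shows that weak resonant driving is fragile. The controls used in [1] to reach the $k$-th level have total variation of order $k^2$ and arbitrarily small amplitude. Sample such a control into a program and run it on a random clock with given $\eta$. If the amplitude is below $k^{-2}$, the mean energy stays below a constant independent of $k$.

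### B. The unbounded case: perturbed harmonic oscillator

The second system of [1] acts on odd functions of $L^2(\mathbf R)$, with $H_0=\mathsf h+\mathsf h^{-1}$, $\mathsf h=-\partial_x^2+x^2$ and $W=x^2$. The coupling is tridiagonal, and the gaps $4-4/((4k-1)(4k+3))$ are distinct. Propositions 1 and 2(a) therefore apply when $I$ is a small neighborhood of $0$. Proposition 2(b) does not cover this system.

### C. Eigenvalues that are not uniformly separated

*Proof of Proposition 2(c).* On $\ell^2$, with basis $(e_k)_{k\ge1}$, let $We_k=(-1)^ke_k$. Let $H_0$ be the Jacobi matrix with diagonal entries $k$ and with the entry $\varepsilon4^{-k}$ between $k$ and $k+1$, for a small $\varepsilon>0$. Take $I=[-\frac34,\frac34]$. Each $H_v$ is a Jacobi matrix, so its eigenvalues are simple.

Let $a_k^\pm=(-1)^k(\frac12\pm2^{-k-1})$. At $v=a_k^\pm$, the diagonal entries of index $k$ and $k+1$ are
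$$k+\tfrac12\pm2^{-k-1}\qquad\text{and}\qquad k+\tfrac12\mp2^{-k-1}.$$
All other diagonal entries are at distance at least $3/2$ from these, and $k-1$ of them lie below. By the min-max principle, only $\lambda_k$ and $\lambda_{k+1}$ are within distance $1$ of $k+\frac12$.

The vectors $e_k$ and $e_{k+1}$ are approximate eigenvectors with error $O(\varepsilon4^{-k})$, for values differing by $2^{-k}$. Up to signs, $e_{k+1}$ is thus within $O(\varepsilon2^{-k})$ of both $\phi_k(a_k^+)$ and $\phi_{k+1}(a_k^-)$.

Set $a_0^-=0$ and $\psi_0=\phi_1(0)$. For $k=1,2,\dots$, let the program go from $a_{k-1}^-$ to $a_k^+$ in $N_k\ge2^k$ equal steps, and then jump to $a_k^-$. Its quadratic variation is finite. Let $f_0,f_1,\dots$ be the eigenvectors at the successive values, of index $k$ along the $k$-th ramp and $k+1$ after the jump. The $k$-th ramp contributes at most $C_k/N_k$ to the sum below. For small $\varepsilon$ and large $N_k$, we therefore have
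$$\sum_i\big(1-|\langle f_{i+1},f_i\rangle|^2\big)\le\tfrac14.$$

We now use the Zeno mechanism of [9]. Repeat the $i$-th value of the program many times, which does not change $Q_\infty$. By (4), enough repetitions make the part of the averaged state that couples $f_i$ to $f_i^\perp$ smaller than $2^{-i-3}$ in norm. The mean populations $q_i$ of the $f_i$ then satisfy
$$q_{i+1}\ge q_i\,|\langle f_{i+1},f_i\rangle|^2-2^{-i-3},$$
so $q_i\ge\frac12$ for all $i$.

Each population thus is at least $\frac14$ with probability at least $\frac13$. By the reverse Fatou lemma, this happens for infinitely many $i$ with probability at least $\frac13$. The eigenvalues of the $f_i$ tend to infinity, so the energy is unbounded on that event. ∎

## VI. CONCLUSIONS

### A. Contribution

For an approximately controllable system, the total variation of a sequence of values decides what the best timing can achieve. For non-trapping systems with bounded coupling and separated eigenvalues, the quadratic variation decides what a random timing does. For a particle in an interval, it also determines the energy and the populations to leading order.

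### B. Perspectives

Three questions are not settled here. The first is whether (6) holds almost surely. The second is whether an estimate like (5) holds for Schrödinger operators in higher dimension, where the gaps close, or an exponential version of it for unbounded couplings. The third concerns a jitter that shrinks with $n$: how fast must it decrease for the growth to be governed by the total variation again?
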